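# How many odorants does it take to evoke every activity pattern of a log-normal receptor array?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of $N$ binary olfactory receptors has $2^N$ conceivable outputs, but some may be evoked by no odor, because concentrations cannot be negative. We ask how many ligands are needed before their mixtures reach all outputs. We assume linear excitation, a common threshold, unrestricted non-negative concentrations, and independent log-normal sensitivities of width $\lambda=\sqrt{2\ln N}/\alpha$, with $\alpha\ne1$ fixed and $N\to\infty$. For $\alpha<1$ we prove that the number is asymptotic to
$$M_{\rm c}=\frac{N(\ln N)^{1-\alpha}}{\alpha^\alpha(1-\alpha)^{1-\alpha}\,\Gamma(1-\alpha)}.$$
The threshold for reaching almost all patterns is $M_{\rm c}/2$, and below it we find the exact exponent of the number of bits lost. For $\alpha>1$ the number of ligands needed is linear in $N$. Asymptotically it lies between $2N$ and $\max\{2,\alpha/(\alpha-1)\}N$.

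---

The size of the combinatorial code of olfaction is often estimated by counting activity patterns. This count presumes that each pattern is the response to some odor. However, a ligand that excites one receptor also excites others, and without inhibition no further ligand can undo this. Zwicker, Murugan, and Brenner [1] raise the possibility of unattainable outputs but do not pursue it. They describe sensitivities by a log-normal distribution of width $\lambda$, and they observe that the transmitted information barely changes with $\lambda$ once $\lambda$ is large. Later work has optimized sensitivities for given odor statistics [2] and studied the decoding of sparse mixtures [3].

We ask instead for the size of the palette. How many ligands must be available before every pattern can be produced, and how does this number depend on $\lambda$?

The question turns out to be whether a random convex hull contains the origin. For symmetric distributions in $d$ dimensions, this takes about $2d$ points, as shown by Wendel [4] in general position and by Tikhomirov [5] for i.i.d. subgaussian coordinates. Wagner and Welzl [6] proved that no distribution with a density does better. Related transitions for non-negative solutions of random linear systems have been computed with replicas for light-tailed entries [7, 8].

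The best general upper bound we know, due to Hayakawa, Lyons, and Oberhauser [9], is of order $d$ divided by the half-space depth of the origin. Here, for $\lambda$ proportional to $\sqrt{\ln N}$, that depth is at most a negative power of $N$, since a sensitivity rarely exceeds the mean of its column. These upper and lower bounds therefore differ by a power of $N$.

We close this gap on both sides of the critical width $\sqrt{2\ln N}$:

1. At any fixed multiple above the critical width, the weakest receptors set the palette size. It grows faster than $N$, and we determine it to leading order.
2. At any fixed fraction of the critical width, a bounded number of ligands per receptor suffices.

We first relate the problem to mixtures that excite all receptors equally. We then treat wide and narrow sensitivity distributions, and finally place measured arrays in this picture. Complete proofs are in the Supplemental Information (SI).

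## I. Results

We use the model of [1], writing $N=N_{\rm r}$ for the number of receptors and $M=N_{\rm l}$ for the number of ligands. An odor $\boldsymbol c\in[0,\infty)^M$ causes excitations and activities
$$e_n=\sum_i S_{ni}c_i,\qquad a_n=\begin{cases}0&e_n<1\\1&e_n\ge1.\end{cases}\tag{1}$$
Let $\mathcal R\subseteq\{0,1\}^N$ be the set of *reachable* patterns, those evoked by some odor. The array is *complete* if $|\mathcal R|=2^N$. The largest information it can transmit, over all odor statistics, is
$$I_{\max}=\log_2|\mathcal R|.\tag{2}$$

The mean sensitivity does not affect $\mathcal R$. We thus take $S_{ni}=e^{\lambda Z_{ni}}$ with independent standard normal $Z_{ni}$, and write
$$\lambda=\frac{\sqrt{2\ln N}}{\alpha}.\tag{3}$$
All limits are for $N\to\infty$ at fixed $\alpha$, and "w.h.p." means with probability tending to one. The same parameter governs sums of log-normal variables, as in the random energy model. Their law of large numbers breaks down at $\alpha=1$ and their central limit theorem at $\alpha=2$ [10].

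### A. Complete arrays and white mixtures

Let $S_i$ be the $i$-th column of $S$, and let $\mathbf 1=(1,\dots,1)$.

**Lemma 1.** *For a matrix with positive entries, the following are equivalent.*

1. *The array is complete.*
2. *The vector $\mathbf 1$ lies in the interior of the cone spanned by the $S_i$.*
3. *No $y\neq0$ satisfies $y\cdot\mathbf 1=0$ and $y\cdot S_i\le0$ for all $i$.*

Almost surely, $\mathbf 1$ is not in the span of any $N-1$ columns, so it is not on the boundary of the cone. All $2^N$ patterns therefore become reachable exactly when some mixture excites all receptors equally. We call such a mixture *white*, borrowing the perceptual term of [11].

### B. Wide sensitivity distributions

For $0<\alpha<1$, define
$$M_{\rm c}=\frac{N(\ln N)^{1-\alpha}}{\alpha^\alpha(1-\alpha)^{1-\alpha}\,\Gamma(1-\alpha)}.\tag{4}$$

**Theorem 1.** *Let $0<\alpha<1$ and $M/M_{\rm c}\to x\in(0,\infty)$.*

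*(a) W.h.p. the array is complete if $x>1$ and incomplete if $x<1$.*

*(b) Consider a pattern chosen independently of $S$, whose fraction of silent receptors tends to $f\in(0,1)$. W.h.p. it is reachable if $x>f$ and unreachable if $x<f$.*

*(c) If $x>\frac12$, then $N-I_{\max}\to0$ in probability. If $x<\frac12$, then w.h.p.*
$$N-I_{\max}=N^{\,1-(2x)^{1/(1-\alpha)}+o(1)}.\tag{5}$$

For example, $\alpha=\frac12$ gives $M_{\rm c}=2N\sqrt{(\ln N)/\pi}$. As $\alpha\to0$, Eq. 4 tends to $N\ln N$. This is the coupon collector's number, which would apply if every ligand bound a single receptor.

*Weak receptors.* Let $m_i$ be the largest sensitivity to ligand $i$ among the receptors that are to stay silent. Keeping them silent forces $c_i<1/m_i$. Receptor $n$ can thus be active only if
$$\Sigma_n=\sum_i\frac{S_{ni}}{m_i}\ge1.\tag{6}$$
The sum $\Sigma_n$ is typically large. It falls below one with a probability that is a power of $N$, with exponent
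$$J=(x/f)^{1/(1-\alpha)}.\tag{7}$$
Such weak receptors obstruct the pattern when $J<1$.

*Primary mixtures.* Condition (6) treats each receptor separately and ignores that the side effects of different ligands add up. The main step of the proof shows that it nevertheless gives the exact threshold. For $x>1$ we construct, w.h.p., mixtures $\boldsymbol w^1,\dots,\boldsymbol w^N$ that act as independent switches: for every set $A$, the odor $\sum_{n\in A}\boldsymbol w^n$ activates precisely the receptors in $A$.

Most of these mixtures consist of ligands that are nearly specific to their receptor. The remaining receptors are driven by the summed side effects of ligands whose strong targets are all different and stay just below threshold.

### C. Narrow sensitivity distributions

**Theorem 2.** *Let $\alpha>1$ and $M/N\to\rho$. W.h.p. the array is incomplete if $\rho<2$ and complete if*
$$\rho>\max\Bigl\{2,\frac{\alpha}{\alpha-1}\Bigr\}.\tag{8}$$
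*In particular, the threshold is $2N$ for $\alpha\ge2$. The same holds for fixed $\lambda>0$, which we denote by $\alpha=\infty$.*

The lower bound follows from [6], and the value 2 is the expected one at fixed $\lambda$. The point of the theorem is that linear growth persists for all $\alpha>1$, although the half-space depth vanishes. The proof replaces a vector $y$ as in Lemma 1 by one that is spread over many receptors. Projections onto such vectors have stable limits, and a centered stable variable of index $\beta\in(1,2]$ is positive with probability at least $1-1/\beta$.

### D. Measured receptor arrays

The estimate $\lambda\approx1.1$ of [1] gives $\alpha\approx3.1$ for humans ($N=300$) and $\alpha\approx2.6$ for flies ($N=52$). Both values exceed 2, which suggests palettes of roughly 600 and 100 ligands within this model. These numbers are extrapolations, since our theorems do not control finite-size corrections.

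## II. Discussion

The width of the sensitivity distribution determines how hard it is to use the whole output space. Below the critical width, the palette is within a constant factor of the dimensional minimum $N$. Above it, each ligand is dominated by a few receptors, and some receptors are poorly served by all ligands.

This effect is invisible in the information per receptor, since Eq. 5 gives $I_{\max}/N\to1$ for every $x>0$. It matters when a prescribed pattern must be produced, as in odor reproduction. For $\frac12<x<1$, almost every pattern is reachable, yet no white mixture exists.

The model is idealized. Correlated sensitivities, unequal receptor gains, inhibition, or limits on the size and precision of mixtures could all change the thresholds. Within the model, we leave open the critical case $\alpha=1$ and the exact constant for $1<\alpha<2$.

## References

1. D. Zwicker, A. Murugan, M. P. Brenner, *Receptor arrays optimized for natural odor statistics*, arXiv:1602.02974.
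2. S. Qin, Q. Li, C. Tang, Y. Tu, Proc. Natl. Acad. Sci. USA **116**, 20286 (2019).
3. V. Singh, M. Tchernookov, V. Balasubramanian, *What the odor is not: Estimation by elimination*, arXiv:1903.02580.
4. J. G. Wendel, Math. Scand. **11**, 109 (1962).
5. K. Tikhomirov, *On the probability that convex hull of random points contains the origin*, arXiv:2304.13133.
6. U. Wagner, E. Welzl, Discrete Comput. Geom. **26**, 205 (2001).
7. M. Tikhonov, R. Monasson, Phys. Rev. Lett. **118**, 048103 (2017).
8. S. Landmann, A. Engel, *On non-negative solutions to large systems of random linear equations*, arXiv:1904.06977.
9. S. Hayakawa, T. Lyons, H. Oberhauser, *Estimating the probability that a given vector is in the convex hull of a random sample*, arXiv:2101.04250.
10. G. Ben Arous, L. Bogachev, S. Molchanov, Probab. Theory Relat. Fields **132**, 579 (2005).
11. T. Weiss et al., Proc. Natl. Acad. Sci. USA **109**, 19959 (2012).
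12. V. M. Zolotarev, *One-dimensional Stable Distributions* (AMS, 1986).
13. G. Calafiore, M. C. Campi, Math. Program. **102**, 25 (2005).
14. N. El Karoui, Probab. Theory Relat. Fields **170**, 95 (2018).
15. M. Ledoux, M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

---

# Supplemental Information

We write $\ell=\ln N$ and take $N$ large. Constants $C$, and those implied by $O$, $\Omega$, and $\gtrsim$, do not depend on $N$. Without indices, $S$ also denotes a single log-normal variable.

## S1. Proof of Lemma 1

If (2) holds, all excitation vectors near $\mathbf 1$ are attained, which gives (1).

Suppose $y$ violates (3). It has entries of both signs. An odor evoking the pattern with active set $\{n:y_n>0\}$ would have $y\cdot(\boldsymbol e-\mathbf 1)>0$. But $y\cdot\boldsymbol e\le0=y\cdot\mathbf 1$. Hence (1) implies (3).

If (2) fails, separation gives $y\ne0$ with $y\cdot S_i\le0\le y\cdot\mathbf 1$ for all $i$. Because the entries of $S_i$ are positive, $y$ is not constant, and subtracting its non-negative mean preserves $y\cdot S_i\le0$. Thus (3) fails. ∎

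## S2. Tails of the sensitivity distribution

Let $G(u)=P(S>u)$, and let $\chi(u)=-\,\mathrm d\ln G/\mathrm d\ln u$ be the local tail exponent. The Gaussian hazard rate is increasing and lies between $z$ and $z+1/z$ for $z>0$. Hence $\chi$ is increasing and
$$\frac{\ln u}{\lambda^2}\le\chi(u)\le\frac{\ln u}{\lambda^2}+\frac1{\ln u}\qquad(u>1).\tag{S1}$$

Define $b$ by $NG(b)=1$. For a level $m>0$, put $U=NG(m)$ and $U^+=\max(U,1/\ell)$. Call $m$ *regular* if $1/\ell\le U\le\ell$.

Let $\alpha<\infty$. A regular level satisfies $\ln m=\alpha\lambda^2[1+O(\ln\ell/\ell)]$. By Eq. S1, $\chi(vm)=\alpha+O(\ln\ell/\ell)$ for $\ell^{-3}\le v\le\ell^3$. Therefore, uniformly,
$$NG(vm)=(1+o(1))\,Uv^{-\alpha}\qquad(m\text{ regular},\ \ell^{-3}\le v\le\ell^3).\tag{S2}$$
Let $\alpha'=\alpha+O(\ln\ell/\ell)$ be the value of $\chi$ at the largest regular level. Monotonicity of $\chi$ and $G$ gives
$$NG(vm)\le U^+v^{-\alpha'}\qquad(m>0,\ 0<v\le1).\tag{S3}$$

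## S3. Wide sensitivity distributions

In this section $0<\alpha<1$ and $M/M_{\rm c}\to x\in(0,\infty)$.

### A. Preliminary estimates

For fixed $\theta>0$, set
$$\tau=\ell^{-2/(1-\alpha)},\qquad t=\theta\ell,\qquad\psi=\Gamma(1-\alpha)\,t^\alpha.$$
Let $Y=S/m$. We have $E[Y;Y\le\tau]\le\int_0^\tau G(vm)\,\mathrm dv$ and $E[1-e^{-tY}]=\int_0^\infty e^{-u}G(um/t)\,\mathrm du$. Eq. S3 then gives, uniformly in $m$,
$$P(Y>\tau)\le\frac{2U^+}{N\tau\ell^2},\qquad E[Y;Y\le\tau]\le\frac{CU^+}{N\ell^2},\qquad E[1-e^{-tY}]\le(1+o(1))\frac{U^+\psi}{N}.\tag{S4}$$
For regular $m$, apply Eq. S2 on $1/\ell\le u\le\ell$ and subtract $tE[Y;Y\le\tau]$. This yields
$$E[1-e^{-tY};Y>\tau]\ge(1-o(1))\frac{U\psi}{N}.\tag{S5}$$

If $m$ is the maximum of $k\sim fN$ independent sensitivities, then $P(U>u)=(1-u/N)^k$. Thus $U$ has uniformly exponential tails, and
$$EU^+\to1/f,\qquad E[U;m\text{ regular}]\to1/f.\tag{S6}$$

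With $\kappa=(x/f)\,\alpha^{-\alpha}(1-\alpha)^{-(1-\alpha)}$, direct calculation gives
$$\frac{M\psi}{fN}=(\kappa\theta^\alpha+o(1))\,\ell,\qquad\max_{\theta>0}(\kappa\theta^\alpha-\theta)=(x/f)^{1/(1-\alpha)}=J.\tag{S7}$$
The maximizer $\theta_*$ solves $\kappa\alpha\theta_*^{\alpha-1}=1$.

Finally, fix $\delta>0$ and a set $Q$ of $\Omega(N)$ receptors, and let $Y_{ni}=S_{ni}/\max_{k\in Q}S_{ki}$. We claim that w.h.p.
$$\sum_{i:\,Y_{ni}\le\tau}Y_{ni}\le\delta\qquad\text{for every }n.\tag{S8}$$
For a given $n$, the sum is unchanged if $Q$ is replaced by $Q\setminus\{n\}$. By Eqs. S4 and S6, its mean is $O(M/(N\ell^2))=o(1)$. Its terms are independent and lie in $[0,\tau]$. Chernoff's bound shows that it exceeds $\delta$ with probability at most $e^{-\delta/(2\tau)}=o(1/N)$, which proves the claim.

### B. Weak receptors

**Proposition S1.** *If the silent fraction of a deterministic pattern $\boldsymbol a$ tends to $f\in(0,1)$ and $x<f$, then*
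$$P(\boldsymbol a\in\mathcal R)\le\exp\bigl(-N^{1-J-o(1)}\bigr).$$

*Proof.* Let $m_i$ be the maximum of column $i$ over the silent receptors, and let $U_i=NG(m_i)$. By a union bound and Bernstein's inequality with deviation $M/\ell$, we have
$$\max_iU_i\le N/\ell,\qquad\sum_iU_i^+\sim\frac Mf,\qquad\sum_{i:\,m_i\text{ regular}}U_i\sim\frac Mf,$$
except with probability $\exp(-N^{1-o(1)})$. Condition on values $m_i$ with these properties.

The sums $\Sigma_n$ of Eq. 6, for active $n$, are now i.i.d. By Eq. S4, $E[1-e^{-tS_{ni}/m_i}]=O(\psi/\ell)=o(1)$ uniformly in $i$. Eqs. S4, S5, and S7 therefore give, for each fixed $\theta>0$,
$$Ee^{-\theta\ell\Sigma_n}=N^{-\kappa\theta^\alpha+o(1)}.\tag{S9}$$

Take $\theta>\theta_*$ and tilt the law of $\Sigma_n$ by $e^{-\theta\ell\Sigma_n}$. Chernoff's bound, using Eq. S9 at nearby values of $\theta$, shows that under the tilted law $\Sigma_n$ converges in probability to $\kappa\alpha\theta^{\alpha-1}<1$. Undoing the tilt gives
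$$P(\Sigma_n<1)\ge N^{-(1-\alpha)\kappa\theta^\alpha-o(1)}.$$
Letting $\theta\downarrow\theta_*$, we obtain $P(\Sigma_n<1)\ge N^{-J-o(1)}$. The pattern is reachable only if none of these $\Omega(N)$ independent events occurs. ∎

### C. Construction of primary mixtures

**Proposition S2.** *Let $Q$ be a deterministic set of receptors with $|Q|/N\to f\in(0,1]$, and fix $j<J$. W.h.p. there are a set $D^*$ of at most $N^{1-j}$ receptors and mixtures $\boldsymbol w^n\ge0$, $n\notin D^*$, such that*
$$(S\boldsymbol w^n)_n\ge1\quad(n\notin D^*),\qquad\sum_{k\notin D^*,\,k\ne n}(S\boldsymbol w^k)_n<1\quad(n\in Q).\tag{S10}$$

We call the second sum the *leak* into $n$.

*Proof.* Fix small $\varepsilon>0$ and $0<\delta<\frac1{12}$. The first stage uses $M_1=\lfloor\varepsilon M\rfloor$ ligands, and the second uses the rest. Put $\rho_1=M_1/N$, which is of order $\ell^{1-\alpha}$.

*Stage 1: specific ligands.* Let $m_i$ be the maximum of the entire column, and let $Y_{ni}=S_{ni}/m_i$. The *peak* of ligand $i$ is the receptor with $Y_{ni}=1$. Call the ligand *specific* if its other entries $Y_{ni}$ sum to at most $\delta$.

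The probability $\pi$ of being specific is bounded away from zero. Indeed, $N-1$ given entries all lie below $b$ with probability at least $1/e$. Given this, Eq. S3 and Markov's inequality bound their sum by $Cb$ with probability at least $\frac12$. The remaining entry exceeds $Cb/\delta$ with probability $\Omega(1/N)$, by Eq. S2. Summing over the $N$ possible peaks gives $\pi=\Omega(1)$.

Assign each specific ligand to its peak, at concentration $\omega/m_i$, where $\omega=2/(\pi\rho_1)=o(1)$. The number assigned to a given receptor is binomial with mean $2/\omega$. It is at least $1/\omega$, which suffices to activate the receptor, except with probability $e^{-\Omega(\rho_1)}$.

The leak into a given receptor is a sum of independent terms in $[0,\omega\delta]$. By symmetry its mean is at most $\omega M_1\pi\delta/N=2\delta$. It therefore exceeds $3\delta$ with probability $e^{-\Omega(\rho_1)}$.

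Call a receptor *overloaded* if its leak exceeds $4\delta$. Discard every specific ligand that has an off-peak entry above $\tau$ at an overloaded receptor. A specific ligand has at most $1/\tau$ off-peak entries above $\tau$. For one of these receptors to be overloaded, the other ligands must contribute more than $3\delta$. By independence, each ligand is discarded with probability at most $\tau^{-1}e^{-\Omega(\rho_1)}$.

After discarding, overloaded receptors receive only entries of size at most $\tau$. By Eq. S8, w.h.p. every leak is now at most $4\delta$.

Let $D$ be the set of receptors left with fewer than $1/\omega$ ligands. Then
$$E|D|\le(N+M_1/\tau)\,e^{-\Omega(\rho_1)}.$$
Since $e^{-\Omega(\rho_1)}$ is smaller than every power of $1/\ell$, w.h.p. $|D|\le N\tau^5$. For $n\notin D$, let $\boldsymbol w^n$ consist of the remaining ligands assigned to $n$. We condition on such an outcome.

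*Stage 2: the remaining receptors.* For the fresh ligands, redefine
$$m_i=\max_{k\in Q\setminus D}S_{ki},\qquad Y_{ni}=S_{ni}/m_i,\qquad T_i=\{k\in Q\setminus D:Y_{ki}>\tau\}.$$
Inspect these ligands in order. Let $W$ be the union of the sets $T_i$ of the ligands accepted so far in this stage. Ligand $i$ is *eligible* for $n\in D$ if

1. $Y_{ni}>\tau$;
2. $Y_{ki}\le\tau$ for all other $k\in D$;
3. $|T_i|\le1/\tau$;
4. $T_i\cap W=\emptyset$.

Accept an eligible ligand for $n$ unless the entries $Y_{ni}$ already accepted for $n$ sum to at least $h=1/(1-6\delta)<2$. Each receptor accepts at most $3/\tau$ ligands, so $|W|\le3N\tau^3$ throughout.

Fix $n\in D$. Condition on the previous ligands and on a regular value of $m_i$. By Eq. S4, condition 2 fails with probability $O(\tau^4)$, and $E|T_i|=O(1/(\tau\ell))$. Condition 3 thus fails with probability $O(1/\ell)$. By exchangeability, condition 4 fails with probability at most $E|T_i|\,|W|/|Q\setminus D|=o(1)$.

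Conditions 2–4 do not involve $S_{ni}$. Let $\hat Y_i=Y_{ni}$ if ligand $i$ is eligible for $n$, and $\hat Y_i=0$ otherwise. Eqs. S5 and S6 give, uniformly in the past,
$$E\bigl[1-e^{-t\hat Y_i}\mid\text{previous ligands}\bigr]\ge(1-o(1))\frac{\psi}{fN}.$$
Iterating this bound and using Eq. S7,
$$P\Bigl(\sum_i\hat Y_i<h\Bigr)\le e^{th}\,Ee^{-t\sum_i\hat Y_i}\le N^{\theta h-(1-\varepsilon)\kappa\theta^\alpha+o(1)}.$$
For $\theta=\theta_*$ and sufficiently small $\varepsilon,\delta$, this is $o(N^{-j})$.

Let $D^*$ contain the receptors of $D$ whose accepted entries never sum to $h$ or more. These receptors accepted every ligand eligible for them, so Markov's inequality gives $|D^*|\le N^{1-j}$ w.h.p. For $n\in D\setminus D^*$, let $\boldsymbol w^n$ consist of its accepted ligands at concentrations $1/(hm_i)$. Then $(S\boldsymbol w^n)_n\ge1$.

It remains to bound the leak into $k\in Q$. Stage 1 contributes at most $4\delta$. Stage 2 entries of size at most $\tau$ contribute at most $\delta$ w.h.p., by Eq. S8. If $k\in D$, condition 2 excludes larger entries. If $k\notin D$, condition 4 allows at most one, and it contributes at most $1/h=1-6\delta$. The total is at most $1-\delta$. ∎

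### D. Proof of Theorem 1

Suppose Eq. S10 holds and the silent set of $\boldsymbol a$ lies in $Q$. The sum of the $\boldsymbol w^n$ over active $n\notin D^*$ evokes a pattern that agrees with $\boldsymbol a$ outside $D^*$. If $J>1$, we can take $j>1$, and then $D^*$ is empty.

*(b)* For $x>f$, apply Proposition S2 with $Q$ the silent set. For $x<f$, apply Proposition S1.

*(a)* For $x>1$, let $Q$ contain all receptors. For $x<1$, apply (b) with $f\in(x,1)$.

*(c)* Call a pattern *balanced* if its silent fraction is within $1/\ell$ of $\frac12$. The unbalanced patterns form a fraction at most $2e^{-2N/\ell^2}$ of all patterns. Both propositions apply to arbitrary sequences, so they hold uniformly over balanced patterns, with $J=(2x)^{1/(1-\alpha)}$.

If $x>\frac12$, then $E|\mathcal R|=(1-o(1))2^N$, so $|\mathcal R|/2^N\to1$ in probability.

If $x<\frac12$, then $E|\mathcal R|\le2^N\exp(-N^{1-J-o(1)})$. Markov's inequality gives $N-I_{\max}\ge N^{1-J-o(1)}$ w.h.p. Conversely, fix $j<J$. By Proposition S2 and Markov's inequality, w.h.p. at least half of all patterns lie within Hamming distance $N^{1-j}$ of $\mathcal R$. Hence
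$$|\mathcal R|\,(N+1)^{N^{1-j}}\ge2^{N-1}.$$
Letting $j\uparrow J$ proves Eq. 5. ∎

## S4. Narrow sensitivity distributions

Now let $1<\alpha\le\infty$ and $\beta=\min(\alpha,2)$. We use the normalized norms $\|y\|_p=(N^{-1}\sum_n|y_n|^p)^{1/p}$, which increase with $p$.

### A. Truncated columns

Let $V(u)=E\min(S,u)^2=\int_0^u2vG(v)\,\mathrm dv$, and define $B>0$ by $NV(B)=B^2$. For a constant $L\ge4$, *retain* a column if all its entries are at most $LB$. A retained column has i.i.d. entries. Subtract their expectation and divide by $B$ to obtain a vector $X$.

**Lemma S3.** *Fix $\varepsilon>0$ and $0<\vartheta<1-1/\beta$. If $L$ is large enough, a column is retained with probability at least $1-\varepsilon$, and there are $p\in(1,\beta)$ and $C$ with the following properties.*

- *(H1) $EX_n=0$, $|X_n|\le C$, and $EX_n^2\le C/N$.*
- *(H2) $E|y\cdot X|\ge\|y\|_p/C$ for all $y$.*
- *(H3) For fixed $\sigma,K,\delta>0$, uniformly over $y$ with $\|y\|_p\ge\sigma$ and $\|y\|_4\le K$,*
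$$P(y\cdot X>0)\ge\vartheta-o(1),\qquad\sup_zP(|y\cdot X-z|\le\delta)\le C\delta/\sigma+o(1).$$

*Proof.* Since $V(u)\ge u^2G(u)$, we have $B\ge b$. Fix $r\in(1,\beta)$ and let $u_0=e^{r\lambda^2}$. There is $\gamma\in(0,\frac12)$ with $BN^{-\gamma}\ge u_0$. For finite $\alpha$ this follows from $\ln b\sim\alpha\lambda^2$, and for fixed $\lambda$ from $B\sim(NES^2)^{1/2}$.

By Eq. S1, $\chi\ge r$ above $u_0$. Integrating gives
$$G(u')\le(u/u')^rG(u),\qquad V(u')\le C(u'/u)^{2-r}V(u)\qquad(u_0\le u\le u').\tag{S11}$$
Thus $NG(LB)\le L^{-r}$, which gives the retention probability. The bound $V(LB)\le L^2V(B)$ gives (H1).

*Proof of (H2).* Let $X'$ be an independent copy of $X$, built from sensitivities $S'$. Take $v\in[N^{-\gamma},1]$ and $u=vB\ge1$. We have $P(S'\le\frac12)=\Omega(1)$, and $|S-S'|\ge S/2$ whenever $S'\le\frac12$ and $S\ge1$.

The event $S<1$ accounts for at most half of $V(u)$. The event $S>LB$ accounts for at most $L^{-r}V(u)$. With Eq. S11, this gives
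$$E\min(|X_n-X_n'|,v)^2\gtrsim V(u)/B^2\gtrsim v^{2-r}/N.\tag{S12}$$

Let $y_k^*$ be the $k$-th largest of the $|y_n|$, and put $R=\sum_{n\le k}\min(|X_n-X'_n|/v,1)^2$. Symmetrization and Khintchine's inequality give
$$E|y\cdot X|\gtrsim y_k^*\,v\,E\sqrt R\ge y_k^*\,v\,E[1-e^{-R}]\ge y_k^*\,v\,(1-e^{-ER/2}).$$
Choose $v=(k/N)^\gamma$. Then $ER\gtrsim(k/N)^{1-\gamma r}$, so
$$E|y\cdot X|\gtrsim y_k^*\,(k/N)^{1-\gamma(r-1)}.$$
Summing the resulting bounds on $(y_k^*)^p$ proves (H2) for any $p\in(1,\beta)$ with $p\,[1-\gamma(r-1)]<1$.

*Proof of (H3).* It suffices to consider sequences along which the empirical law of the $y_n$ converges to some $\nu$. Its moments of order below 4 then converge too. Entries with $|y_n|>K'$ contribute variance at most $CK^4/K'^2$. We may therefore identify the limit law for bounded entries and let $K'\to\infty$.

Suppose $\alpha\ge2$. Then $\liminf\chi(vB)\ge2$ for each fixed $v>0$. For $0<v_0<v\le1$,
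$$1\ge\int_{v_0}^v2w\,NG(wB)\,\mathrm dw\ge(1-o(1))\,2v^2\ln(v/v_0)\,NG(vB).$$
As $v_0$ is arbitrary, $NG(vB)\to0$. The centering is $o(B)$ and $|X_n|\le L$, so Lindeberg's condition holds. Eq. S12 gives $NEX_n^2=\Omega(1)$. Every limit of $y\cdot X$ is thus a centered normal variable with standard deviation $\gtrsim\sigma$, which proves (H3).

Suppose $1<\alpha<2$. Eqs. S2 and S3 with dominated convergence give $NV(vb)/b^2\to2v^{2-\alpha}/(2-\alpha)$. Hence $B/b$ converges, and
$$NG(vB)\to(1-\alpha/2)\,v^{-\alpha},\qquad NV(vB)/B^2\to v^{2-\alpha}.$$
Consider a Poisson process of points $(w,v)$ with intensity $\nu(\mathrm dw)\,(1-\alpha/2)\alpha v^{-\alpha-1}\mathrm dv$. The first limit describes the large entries, and the second bounds the variance of the small ones. It follows that $y\cdot X$ converges in law to $\zeta_L$, the compensated sum of $wv$ over points with $v\le L$.

The variable $\zeta_\infty$ is centered and $\alpha$-stable. Its scale is a constant multiple of
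$$s=\Bigl(\int|w|^\alpha\,\mathrm d\nu\Bigr)^{1/\alpha}\ge\max\Bigl(\sigma,\int|w|\,\mathrm d\nu\Bigr).$$
By Fourier inversion, its density is at most $C/s$. The positivity probability of a centered stable law of index $\alpha\in(1,2)$ lies in $[1-1/\alpha,1/\alpha]$ [12].

The event that no point has $v>L$ is independent of $\zeta_L$ and has probability at least $1-L^{-\alpha}$. On this event, $\zeta_\infty-\zeta_L$ is a constant of size $O(sL^{1-\alpha})$. Therefore
$$P(\zeta_L>0)\ge1-1/\alpha-O(L^{1-\alpha}),\qquad\sup_zP(|\zeta_L-z|\le\delta)\le C\delta/s,$$
with constants depending only on $\alpha$. Taking $L$ large proves (H3). ∎

### B. Absence of separating vectors

From here on, $X_1,\dots,X_M$ denote independent copies of the vector $X$, with entries $X_{ni}$. Call $y\ne0$ *separating* if $y\cdot X_i\le0$ for all $i$.

**Proposition S4.** *If $M=\lceil\rho N\rceil$ with $\rho>1/\vartheta$, then w.h.p. there is no separating vector.*

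As in [5], we treat concentrated and spread vectors separately. The final recursion adapts the counting of active constraints in [13] and [9, Proposition 10]. We apply it to a penalized problem whose minimizer is controlled by a leave-one-out argument, a technique used for instance in [14].

*Proof.* By (H1) and Rosenthal's inequality, for coefficients $|\mu_i|\le\Lambda$ independent of row $n$ and any $q\ge2$,
$$E\Bigl|\sum_i\mu_iX_{ni}\Bigr|^q\le C_q\Lambda^q.\tag{S13}$$

*Step 1: concentrated vectors.* Let $\mathcal T=\{y:\|y\|_p\le1,\ \|y\|_1\le\sigma\}$, and define $p_1>1$ by $2/p_1=1+1/p$. On $\mathcal T$, interpolation gives $\|y\|_{p_1}\le\sqrt\sigma$. Let $\epsilon_i$ be independent random signs. Symmetrization and contraction [15], followed by Hölder's inequality and Eq. S13, give
$$E\sup_{y\in\mathcal T}\sum_i\bigl[E(y\cdot X_i)_+-(y\cdot X_i)_+\bigr]\le2E\sup_{y\in\mathcal T}y\cdot\sum_i\epsilon_iX_i\le CN\sqrt\sigma.$$
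The supremum is non-negative. By (H1) and (H2), a separating $y\in\mathcal T$ with $\|y\|_p=1$ makes it $\Omega(N)$. Such a vector thus exists with probability $O(\sqrt\sigma)$. Since $\sigma$ is arbitrary, it remains to treat, for fixed $\sigma$, the case in which every separating vector with $\|y\|_p=1$ has $\|y\|_1>\sigma$.

*Step 2: a margin on average.* Almost surely any $N$ columns are linearly independent. If separating vectors exist, their cone has an extreme ray. This ray is spanned by one of the normals $\pm y_A$ to a set $A$ of $N-1$ columns, normalized by $\|y_A\|_p=1$.

Fix $A$, condition on its columns, and suppose $\|y_A\|_1>\sigma$. Entries of size above $K=(2/\sigma)^{1/(p-1)}$ contribute at most $\sigma/2$ to $\|y_A\|_1$. Apply (H3) to the remaining entries, conditioning on the contribution of the large ones. This gives $\eta_0>0$, depending on $\sigma$, with
$$P(|y_A\cdot X_i|\le\eta_0)\le5^{-4}\qquad(i\notin A).$$
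At least $M/4$ of these events occur with probability at most $2^M5^{-M}$. A union bound over at most $2^M$ sets $A$ shows that w.h.p. this happens for none of them. Since $\rho>2$, more than $M/2$ columns lie outside $A$. The extreme separating vector therefore satisfies $\sum_iy\cdot X_i\le-\eta_0M/4$.

Choose $k$ with $\rho'=\rho(1-1/k)>1/\vartheta$, and split the columns into $k$ nearly equal blocks. For some block, the sum $g$ of its columns satisfies $y\cdot g\le-\eta N$, where $\eta=\eta_0/(2k)$. It suffices to exclude such a $y$ for each block separately.

Fix a block and let $q=4/(p-1)$. By Eq. S13 and Chebyshev's inequality, $\|g\|_q\le C_1$ w.h.p. Condition on such a $g$. Hölder's inequality gives $|y\cdot g|\le C_1N\|y\|_p$ for all $y$. Relabel the other columns as $X_1,\dots,X_{M'}$, where $M'/N\to\rho'$.

*Step 3: a penalized problem.* For constants $\delta,\Lambda>0$ and $m\le M'$, let $y^m$ be the unique minimizer of the strictly convex, coercive function
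$$H_m(y)=\sum_n|y_n|^p+y\cdot g+\Lambda\sum_{i\le m}(y\cdot X_i-\delta)_+.$$
Let $\eta'=\max_{z\ge0}(\eta z-z^p)>0$, and let $\mathcal E_m$ be the event $H_m(y^m)\le-\eta'N$. Rescaling the vector of Step 2 shows that its existence implies $\mathcal E_{M'}$. We must prove that $P(\mathcal E_{M'})\to0$.

Since $H_m(y^m)\le H_m(0)=0$, we always have $\|y^m\|_p\le C_1^{1/(p-1)}$. On $\mathcal E_m$ we also have $\|y^m\|_p\ge\sigma':=\eta'/C_1$. Choose $\varepsilon'>0$, then $\delta$, then $\Lambda$, such that
$$\frac{1+\varepsilon'}{\rho'}<\vartheta-2\varepsilon',\qquad\frac{C\delta}{\sigma'}\le\varepsilon',\qquad\frac{C_1^{p/(p-1)}}{\Lambda\delta}\le\varepsilon',$$
where $C$ is the constant of (H3).

We first show that $y^m$ is spread out. Fix $n$, and let $\tilde y$ minimize $H_m$ subject to $y_n=0$. The optimality conditions provide multipliers $\mu_i\in[0,\Lambda]$, which can be chosen as functions of the other rows. The function
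$$\mathcal L(y)=\sum_{n'}|y_{n'}|^p+y\cdot g+\sum_{i\le m}\mu_i(y\cdot X_i-\delta)$$
is at most $H_m$, equals $H_m$ at $\tilde y$, and is minimized on $\{y_n=0\}$ by $\tilde y$. Since $\mathcal L$ is a sum of functions of single coordinates,
$$H_m(\tilde y)\ge H_m(y^m)\ge\mathcal L(y^m)\ge H_m(\tilde y)+|y_n^m|^p+y_n^m\Bigl(g_n+\sum_i\mu_iX_{ni}\Bigr).$$
Hence $|y^m_n|^{p-1}\le|g_n|+|\sum_i\mu_iX_{ni}|$. Raising this to the power $q$, averaging over $n$, and using Eq. S13 gives
$$E\|y^m\|_4^4=O(1).\tag{S14}$$

Next we count the columns with $y^m\cdot X_i\ge\delta$. The columns have a density, so almost surely at most $N$ of them lie in any affine hyperplane. Thus at most $N$ satisfy equality. The left derivative of $z\mapsto H_m(zy^m)$ at $z=1$ is non-positive, which gives
$$\Lambda\delta\;\#\{i\le m:y^m\cdot X_i>\delta\}\le-y^m\cdot g\le C_1^{p/(p-1)}N.$$
In total, at most $(1+\varepsilon')N$ of the first $m$ columns satisfy $y^m\cdot X_i\ge\delta$.

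*Step 4: recursion.* If $y^m\cdot X_m<\delta$, then $H_m$ and $H_{m-1}$ agree near $y^m$. By convexity, they have the same minimizer and the same minimum. Exchangeability of the columns gives
$$\Bigl(1-\frac{(1+\varepsilon')N}{m}\Bigr)P(\mathcal E_m)\le P(\mathcal E_m,\ y^m\cdot X_m<\delta)\le P(\mathcal E_{m-1},\ y^{m-1}\cdot X_m<\delta).$$
The column $X_m$ is independent of $y^{m-1}$ and $\mathcal E_{m-1}$. By Eq. S14, $P(\|y^{m-1}\|_4>K)=O(K^{-4})$. Applying (H3) and then letting $K\to\infty$ bounds the right side by $(1-\vartheta+\varepsilon')P(\mathcal E_{m-1})+o(1)$.

For any fixed $j$ and $M'-j<m\le M'$, we conclude that
$$P(\mathcal E_m)\le\frac{1-\vartheta+\varepsilon'}{1-\vartheta+2\varepsilon'}\,P(\mathcal E_{m-1})+o(1),$$
uniformly in $g$. Iterating $j$ times and then letting $j\to\infty$ gives $P(\mathcal E_{M'})\to0$. ∎

### C. Proof of Theorem 2

Let $\rho>\beta/(\beta-1)$, which is Eq. 8. Choose $\vartheta$ and $\varepsilon$ in Lemma S3 such that $(1-2\varepsilon)\rho>1/\vartheta$. W.h.p. at least $\lceil(1-2\varepsilon)\rho N\rceil$ columns are retained. Given which ones are retained, their rescaled versions are independent copies of $X$.

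If the array were incomplete, Lemma 1 would give $y\ne0$ with $y\cdot\mathbf 1=0$ and $y\cdot S_i\le0$ for all $i$. For retained columns, $y\cdot X_i=y\cdot S_i/B$, so $y$ would be separating. Proposition S4 excludes this w.h.p.

For the lower bound we use the theorem of Wagner and Welzl [6]. It states that the convex hull of $M>d$ i.i.d. points with a density in $\mathbb R^d$ contains the origin with probability at most
$$2^{-(M-1)}\sum_{k=0}^{M-d-1}\binom{M-1}{k}.$$
By Lemma 1, completeness requires $M\ge N$, and it requires the origin to lie in the convex hull of the columns projected onto $\mathbf 1^\perp$. With $d=N-1$, the bound tends to zero when $\rho<2$. ∎
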